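# Multiple-Instance Learning from Sampled Bags: The Optimal Number of Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-instance learning from distributions, a label belongs to a whole bag, but the learner sees only a sample from that bag. We ask how many more training bags this requires. For bags in which positive instances may be rare, we determine the answer up to logarithmic factors. It is given by a single formula involving the modulus of continuity of a one-dimensional mixture problem.

For example, suppose that each instance of a finite training bag is observed with probability $p$, and that the instance concept class has VC dimension $d$. Then bag-level error $\epsilon$ takes $\widetilde\Theta(d/\epsilon)$ bags for $p=1$, $\widetilde\Theta(d/\epsilon^{3/2})$ bags for every fixed $p\in[1/2,1)$, and $\widetilde\Theta(d/\epsilon^{2-p/(2-2p)})$ bags for fixed $p<1/2$. The formula also covers independent draws from bag distributions, and it gives the optimal dependence on the parameter $\gamma$ of Doran and Ray (2016).

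**Keywords:** multiple-instance learning, learning theory, sample complexity, improper learning

## 1. Introduction

In the multiple-instance (MI) setting, each example is a bag of instances, and a bag is positive when it contains a positive instance (Dietterich et al., 1997). Often the bag that was labeled is larger than the bag that was recorded. An assay labels a molecule, while the data set lists a few of its conformations. A pathologist labels a slide, while the training set stores some of its patches. The instance responsible for a positive label may therefore be missing from the data.

Doran and Ray (2016) model this situation by treating bags as distributions. They assume that positive instances make up at least a $\pi$ fraction of each positive bag, and that at least a $\gamma$ fraction of the occurrences of each negative instance are in negative bags. Their learner draws one instance from each training bag, learns the instance concept, and applies it to large samples from test bags.

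The model raises a question that this analysis leaves open: *if the goal is to label bags, how does the number of training bags needed depend on how much of each bag is seen?* Our contributions are as follows.

1. We show that the optimal number of bags is
$$\widetilde\Theta\left(\frac d\epsilon\cdot\frac{\omega(s)}{s}\right),\qquad s=\max\{\epsilon,\gamma\pi\},$$
where the function $\omega$ depends only on $\pi$ and on how bags are sampled. The result includes $\gamma=0$, where instance concepts are not learnable in general.

2. We evaluate the formula for randomly thinned finite bags. For $\gamma=0$, deleting any fixed fraction of the instances, up to one half, raises the exponent of $1/\epsilon$ from $1$ to exactly $3/2$. For $\gamma\pi\ge\epsilon$, the optimal dependence on $\gamma$ in this range is $\gamma^{-1/2}$, compared with $\gamma^{-1}$ in the earlier bound.

3. For independent draws from bag distributions, we show that $(1/\pi)\log(1/s)$ instances per bag is the threshold for the fully observed rate. We also give the explicit rate well below this threshold.

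4. We show that a learner that outputs a single concept from the class cannot be optimal in general.

## 2. Bags Seen Through Samples

In this section, we define the learning problem, illustrate its difficulty, and introduce $\omega$.

### 2.1 The Generative Model

Let $\mathcal X$ be a countable instance space. We identify concepts with subsets of $\mathcal X$ and make the usual measurability assumptions on concept classes. A bag $B$ is a distribution on $\mathcal X$. The following is the model MI-GEN of Doran and Ray (2016), with $\gamma=0$ allowed.

**Definition 1** *A $(\gamma,\pi)$-process for a class $\mathcal F$ consists of a distribution over bags and a concept $f\in\mathcal F$. The label of $B$ is $Y=F(B)=\mathbb 1[B(f)>0]$. We require that*

1. *$B(f)\ge\pi$ for every positive bag;*
2. *$\mathrm E[(1-Y)B(x)]\ge\gamma\,\mathrm E[B(x)]$ for every $x\notin f$.*

A training example consists of the label of a random bag and a sample from that bag. We consider two sampling schemes.

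**IID sampling.** The sample consists of $m$ independent draws from $B$. We write $\lambda=m\pi$.

**Thinning.** Each bag is a nonempty tuple of at most $R=1/\pi$ instances, with repetitions allowed, and $B(A)$ is the fraction of its entries in $A$. Each entry is kept independently with a fixed probability $p\in(0,1)$. The sample is the multiset of kept entries.

The learner outputs a bag classifier $G$, whose risk is $\mathrm P[G(B)\ne F(B)]$. Section 3.4 shows that, under IID sampling, a finite sample from the test bag suffices.

**Definition 2** *The bag complexity $n^*$ is the least $n$ such that, for every class of VC dimension at most $d$, some learner using $n$ training examples has expected risk at most $\epsilon$ on every $(\gamma,\pi)$-process. The learner may know all the numerical parameters.*

Throughout, we write
$$\Lambda=\log\frac{d}{\epsilon\pi},\qquad L=\Lambda^3,\qquad r=1-\frac1L,\qquad s=\max\{\epsilon,\gamma\pi\},\qquad \ell=\log\frac1s\le\Lambda .$$
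The constants $c,C>0$ depend at most on $p$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide such constants and fixed powers of $\Lambda$.

**Standing assumptions.** We assume that $d\ge1$, that $0\le\gamma\le1/2$, and that $\epsilon$ is below a sufficiently small constant. We also assume $\pi\le\Lambda^{-9}$, so that positive instances are allowed to be rare. Under IID sampling we assume $1\le\lambda\le\Lambda$. The fully observed rate is already reached at the upper end of this range.

### 2.2 An Example

Take thinning with $p=0.99$ and $\gamma=0$. Suppose that an *anchor* instance $a$ is known to be positive, and that exactly one of about $\epsilon^{-1/2}$ *candidate* instances is also positive. Each candidate occurs together with $a$ in about a $\sqrt\epsilon$ fraction of the bags. The positive candidate also occurs alone in an $\epsilon$ fraction of the bags. Each negative candidate occurs alone in an $\epsilon^{3/2}$ fraction.

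Accepting all candidates costs about $\epsilon$, and so does rejecting them all. With complete bags, $O(1/\epsilon)$ examples reveal the positive candidate alone in a positive bag.

After thinning, every candidate sometimes appears alone with a positive label. Among its appearances, the positive candidate does so more often by only about $\sqrt\epsilon$. Detecting this takes $1/\epsilon$ appearances, and hence $\epsilon^{-3/2}$ bags. Eliminating candidates by waiting for their negative bags takes equally long. Theorem 2 makes this argument precise.

### 2.3 The Modulus

In the example, bags without the anchor hide among bags that contain it. The modulus measures how much probability can be hidden in this way.

For IID sampling, let $P_\theta=\mathrm{Poi}(\theta)$, $\Theta=[0,\infty)$ and $\Theta_+=[\lambda,\infty)$. For thinning, let $P_\theta=\mathrm{Bin}(\theta,p)$, $\Theta=\{0,1,\dots\}$ and $\Theta_+=\{1,2,\dots\}$. Write $\nu P=\int P_\theta\,\mathrm d\nu(\theta)$. For nonnegative sequences $u,v$, put
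$$H^2(u,v)=\sum_{j\ge0}(\sqrt{u_j}-\sqrt{v_j})^2,\qquad H_r^2(u,v)=\sum_{j\ge0}r^j(\sqrt{u_j}-\sqrt{v_j})^2,\qquad |v|_r=\sum_{j\ge0}r^jv_j .$$
Both $H$ and $H_r$ satisfy the triangle inequality, and $H^2(u,v)\le\|u-v\|_1$.

**Definition 3** *The modulus $\omega(s)$ is the supremum of $\nu(\{0\})$ over measures $\nu$ on $\Theta$ and $\nu'$ on $\Theta_+$, each of mass at most one, such that $H^2(\nu P,\nu'P)\le s$.*

The proofs use two variants of $\omega$.

- The *lower modulus* $\omega^-$ adds a support constraint. Under IID sampling, $\nu'$ must be supported on $[\lambda(1+4\pi),\infty)$. Under thinning, both measures must be supported on $[0,L^2]$.
- For the *upper modulus*, let $(\Theta_0,\Theta_1)$ be $([0,1/L],[r\lambda,\infty))$ under IID sampling and $(\{0\},\Theta_+)$ under thinning. Then $\omega^+(s)$ is the supremum of $\nu(\Theta_0)$ over finite measures $\nu$ on $\Theta$ and $\nu'$ on $\Theta_1$ with $|\nu P|_r\le1$ and $H_r^2(\nu P,\nu'P)\le s$.

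We have
$$s\le\omega^-(s)\le\omega(s)\le\omega^+(s)\le2. \tag{1}$$
The first inequality uses the pair $(s\delta_0,0)$, and the last uses $|P_\theta|_r\ge1/2$ on $\Theta_0$.

## 3. Learning Accurate Bag Concepts from Sampled Bags

We first bound $n^*$ in terms of $\omega^+$ and $\omega^-$. We then show that these moduli agree up to logarithmic factors, and we evaluate them. Table 1 summarizes the explicit rates.

*Table 1: Bag complexity up to logarithmic factors, where $s=\max\{\epsilon,\gamma\pi\}$ and $\ell=\log(1/s)$.*

| Observation of a training bag | Number of bags | Source |
|---|---|---|
| Complete tuple | $d/\epsilon$ | Sabato and Tishby (2012) |
| Thinning, $1/2\le p<1$ | $d/(\epsilon\sqrt s)$ | Corollary 1 |
| Thinning, $0<p<1/2$ | $d/(\epsilon s^{(2-3p)/(2-2p)})$ | Corollary 1 |
| IID, $1\le m\pi\le\ell^{1/3}$ | $d\,e^{-2\sqrt{m\pi\ell}}/(\epsilon s)$ | Corollary 2 |
| IID, $m\pi\ge\ell$ | $d/\epsilon$ | Corollary 2 |

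### 3.1 An Upper Bound

Under IID sampling, the learner first draws $m'\sim\mathrm{Poi}(rm)$ for each bag and keeps only the first $m'$ instances. Since $m\ge1/\pi\ge L^3$,
$$\mathrm P[m'>m]\le e^{-m/(2L^2)}\le e^{-L/2}.$$
We will use $e^{O(\Lambda)}$ bags. At a cost of $\epsilon/4$ in failure probability, we may therefore assume that the sample sizes are exactly Poisson.

Let $N(A)$ be the number of sampled instances in $A$. Let $\theta_B(A)$ be $rmB(A)$ under IID sampling, and the number of entries of $B$ in $A$ under thinning. Given $B$, we have $N(A)\sim P_{\theta_B(A)}$, and counts in disjoint sets are independent. In both schemes, the hitting probability $h_B(A)=\mathrm P[N(A)\ge1\mid B]$ satisfies
$$cB(A)\le h_B(A)\le (L/\pi)B(A), \tag{2}$$
$$\theta_B(W)\notin\Theta_0\ \Longrightarrow\ h_B(W)\ge c/L, \tag{3}$$
$$F(B)=1\text{ and }\theta_B(W)\in\Theta_0\ \Longrightarrow\ h_B(f\setminus W)\ge c. \tag{4}$$

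For sets $W$ and $g$, define the sequence
$$v_{W,g}(j)=\mathrm P[Y=1,\ N(W)=j,\ N(g\setminus W)\ge1].$$
By independence, this sequence is a mixture:
$$v_{W,g}=\nu_{W,g}P,\qquad \nu_{W,g}(S)=\mathrm E\big[Y\,h_B(g\setminus W)\,\mathbb 1[\theta_B(W)\in S]\big]. \tag{5}$$
If $W\supseteq f$, then $\nu_{W,g}$ is supported on $\Theta_1$ for every $g$. The learner will test this property. Set
$$\eta^2=\frac{\epsilon s}{L^4\omega^+(s)},\qquad \tau=\frac{L^2\eta^2}{s},\qquad n=\left\lceil\frac{dL}{\eta^2}\right\rceil .$$
Hats denote empirical quantities.

**Lemma 1** *Fix $W_0\subseteq\mathcal X$. With probability at least $1-\epsilon/8$ over $n$ examples, the following holds for all $1\le k\le n+1$, all $g,g_1,\dots,g_{k-1}\in\mathcal F$, and $W=W_0\cup g_1\cup\dots\cup g_{k-1}$. Every event of the form*
$$\{Y=y,\ N(g\setminus W)\ge1\}\quad\text{or}\quad\{Y=y,\ N(W)=j,\ N(g\setminus W)\ge1\}$$
*satisfies $\big|\sqrt{\widehat{\mathrm P}}-\sqrt{\mathrm P}\big|\le\sqrt k\,\eta$. In particular, $H_r^2(\widehat v_{W,g},v_{W,g})\le kL\eta^2$.*

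**Proof** See Appendix A. ■

The learner uses two independent sets of $n$ examples.

1. **Screening.** Let $V$ be the set of $g\in\mathcal F$ with $N(g)=0$ on every negative example in the first set.
2. **Covering.** On the first set, define $\Phi(U)=\widehat{\mathrm E}[Yr^{N(U)}]$. Start with $U=\emptyset$, and find $g\in V$ minimizing $\Phi(U\cup g)$. If adding $g$ decreases $\Phi$ by more than $\tau$, add it and repeat. Otherwise stop.
3. **Correction.** On the second set, find $g_*\in V$ such that, for every $g\in V$, some finite measure $\nu'$ on $\Theta_1$ satisfies $H_r^2(\widehat v_{U\cup g_*,g},\nu'P)\le2L\eta^2$. If there is no such $g_*$, choose any member of $V$.
4. **Output.** With $W=U\cup g_*$, return $G(B)=\mathbb 1[\theta_B(W)\notin\Theta_0]$.

Each concept added during covering may contribute false positives, so covering stops early. Its purpose is to reduce the weighted mass of the mixtures in Equation 5. The correction step can then estimate these mixtures accurately enough to finish with one more concept.

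**Theorem 1** *This learner has expected risk at most $\epsilon$. Hence $n^*\le CL^5d\,\omega^+(s)/(\epsilon s)$.*

**Proof** Apply Lemma 1 to the first set with $W_0=\emptyset$. Conditionally on the first set, apply it to the second with $W_0=U$. Assume that both conclusions hold. Almost surely $f\in V$. Moreover,
$$\mathrm P[Y=0,\ N(g)\ge1]\le\eta^2\qquad\text{for all }g\in V. \tag{6}$$

*The size of the cover.* Let $K$ be the number of concepts added during covering. Since $0\le\Phi\le1$, we have $K\le1/\tau\le n$. We claim that
$$(K+1)\eta^2\le2\epsilon/L^2. \tag{7}$$
By Equation 1, $\eta^2\le\epsilon/L^4$. If $s=\epsilon$, the claim follows from $K\eta^2\le\eta^2/\tau=\epsilon/L^2$.

Otherwise $s=\gamma\pi$, and we show that $K\le1$. For $g\in V$, Equations 2 and 6 and Definition 1 give
$$\mathrm P[N(g\setminus f)\ge1]\le\frac L\pi\,\mathrm E[B(g\setminus f)]\le\frac L{\gamma\pi}\,\mathrm E[(1-Y)B(g)]\le\frac{CL\eta^2}{s}.$$
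By Lemma 1, on the first set,
$$\widehat{\mathrm P}[Y=1,\ N(g\setminus f)\ge1]\le 2CL\eta^2/s+4\eta^2\le\tau/2.$$
Let $g_1$ be the first concept added, so that $\Phi(g_1)\le\Phi(f)$, and let $g_2\in V$. On any example that hits neither $g_1\setminus f$ nor $g_2\setminus f$, we have $N(g_1\cup g_2)\le N(f)$. Therefore
$$\Phi(g_1\cup g_2)\ge\Phi(f)-\tau\ge\Phi(g_1)-\tau .$$
No second concept is added, which proves Equation 7.

*False positives.* The set $W$ is a union of $K+1$ members of $V$. By Equations 3, 6 and 7,
$$\mathrm P[Y=0,\ G(B)=1]\le CL(K+1)\eta^2\le C\epsilon/L .$$

*The mass left after covering.* On the first set, the stopping rule gives
$$\tau\ge\Phi(U)-\Phi(U\cup f)\ge(1-r)\,|\widehat v_{U,f}|_r .$$
The quantity $|v_{W,f}|_r=\mathrm E\big[Yr^{N(W)}\mathbb 1[N(f\setminus W)\ge1]\big]$ can only decrease when $W$ grows. Lemma 1 and the triangle inequality thus yield
$$|v_{W,f}|_r\le|v_{U,f}|_r\le M:=2L\tau+2L(K+1)\eta^2. \tag{8}$$

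*False negatives.* By Equation 5 and Lemma 1 with $k=2$, the choice $g_*=f$ passes the correction test. So the selected $g_*$ passes it too. Taking $g=f$ in the test and using Lemma 1 again, we obtain a measure $\nu'$ on $\Theta_1$ with
$$H_r^2(\nu_{W,f}P,\nu'P)\le8L\eta^2\le sM .$$
Together with Equation 8, this shows that $(\nu_{W,f}/M,\ \nu'/M)$ is feasible for $\omega^+(s)$. Hence
$$\nu_{W,f}(\Theta_0)\le M\omega^+(s)\le 2\epsilon/L+8\epsilon/L .$$
By Equations 4 and 5, $\mathrm P[Y=1,\ G(B)=0]\le C\epsilon/L$.

The failure events have total probability at most $\epsilon/2$. Outside them the risk is at most $C\epsilon/L\le\epsilon/2$. ■

### 3.2 A Lower Bound

We now use the example of Section 2.2, with a pair of measures from the definition of $\omega^-$ controlling the amount of anchor in each bag.

**Theorem 2** *We have $n^*\ge c\,d\,\omega^-(s)/(\epsilon s)$.*

**Proof** Put $s_1=200s\le1$. Choose a pair $(\nu,\nu')$ that is feasible for $\omega^-(s_1)$ and has
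$$w:=\nu(\{0\})\ge\max\{s_1,\ \omega^-(s)/2\}.$$
Either a nearly optimal pair for $\omega^-(s)$ or $(s_1\delta_0,0)$ will do. Set
$$K=\lceil w/s_1\rceil+1\le\frac{3w}{s_1},\qquad\alpha=\frac{4\epsilon}{dw},\qquad\beta=\frac{\alpha w}{K-1}\in\left[\frac{\alpha s_1}2,\ \alpha s_1\right].$$

*The class.* The instances are an anchor $a$, a filler $z$, and candidates $x_{ij}$ for $i\in[d]$ and $j\in[K]$. For $J\in[K]^d$, let $f_J=\{a,x_{1J_1},\dots,x_{dJ_d}\}$. A shattered set contains neither $a$ nor $z$, and at most one candidate for each $i$. So this class has VC dimension at most $d$.

*The bags.* For a candidate $x$, under IID sampling, let
$$B(x,\theta)=\pi\delta_x+(1-\pi)\big[(1-e^{-\theta/m})\delta_a+e^{-\theta/m}\delta_z\big].$$
If $\theta\ge\lambda(1+4\pi)$, then $\theta/m\ge\pi/(1-2\pi)$. The inequality $1-e^{-u}\ge u/(1+u)$ then shows that the anchor has mass at least $\pi$.

Under thinning, let $B(x,\theta)$ consist of one $x$, $\theta$ anchors and $\lfloor R/2\rfloor$ fillers. It has at most $R$ entries, because $\theta\le L^2$ and $R\ge L^3$.

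In both cases, a sample from $B(x,\theta)$ can be simulated from one draw $T\sim P_\theta$ without knowledge of $\theta$. This is immediate for thinning. For IID sampling, throw $T$ balls uniformly into $m$ positions. Write $a$ in the occupied positions and $z$ in the others, and then overwrite each position with $x$ independently with probability $\pi$.

*The processes.* The process with concept $f_J$ assigns probability as follows.

- For each candidate $x\in f_J$, the bags $B(x,\theta)$ receive the measure $\alpha\,\mathrm d\nu(\theta)$. They are positive.
- For each candidate $x\notin f_J$, the bags $B(x,\theta)$ receive the measure $\alpha\,\mathrm d\nu'(\theta)$. They are positive because of the anchor. The negative bags $B(x,0)$ and $\delta_x$ each receive probability $\beta$.
- The negative bag $\delta_z$ receives the remaining probability.

The first two items use probability at most $3dK\alpha\le36\epsilon/s_1<1/2$. Condition 1 of Definition 1 holds by construction. Condition 2 holds at $z$ because $\delta_z$ has probability at least $1/2\ge\gamma$. It holds at a negative candidate $x$ because
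$$\mathrm E[YB(x)]\le2\alpha\pi,\qquad\mathrm E[(1-Y)B(x)]\ge\beta\ge100\alpha\gamma\pi .$$

*Indistinguishability.* Let $J$ and $J'$ differ in one coordinate, where they select $x$ and $x'$. By symmetry, the two laws of a training example agree on samples containing neither $x$ nor $x'$. No sample contains both.

By the simulation above and the data processing inequality, positive examples containing $x$ contribute at most $\alpha s_1$ to the squared Hellinger distance. Negative examples containing $x$ contribute at most $2\beta$. The same bounds hold for $x'$, so the total is at most $6\alpha s_1$. For $n\le1/(24\alpha s_1)$, the laws of $n$ examples therefore have total variation distance at most $\sqrt{6n\alpha s_1}\le1/2$.

*The risk.* Draw $J$ uniformly, fix $i$, and condition on the other coordinates of $J$. Let $Q_j$ be the law of the learner's output when $J_i=j$, and write $G_j=G(B(x_{ij},0))$. Since $\alpha w=(K-1)\beta$, the bags $B(x_{ij},0)$, $j\in[K]$, contribute
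$$\frac\beta K\sum_{j\ne j'}\big(Q_j[G_j=0]+Q_{j'}[G_j=1]\big)\ge\frac{\beta(K-1)}2=\frac{2\epsilon}d$$
to the expected risk. Summing over $i$ gives at least $2\epsilon$. Thus $n^*>1/(24\alpha s_1)=dw/(96\epsilon s_1)$. ■

### 3.3 The Optimal Number of Bags

It remains to compare and evaluate the moduli. Define
$$\kappa(p)=\max\left\{\frac12,\ \frac{2-3p}{2-2p}\right\}.$$
The next lemma adapts an argument of Polyanskiy et al. (2017) to our definitions.

**Lemma 2** *Under thinning, $s^{1-\kappa(p)}/(CL)\le\omega^-(s)\le\omega^+(s)\le Cs^{1-\kappa(p)}$.*

**Lemma 3** *Under IID sampling, $\omega^+(s)\le C\Lambda\,\omega^-(s)$.*

**Lemma 4** *Under IID sampling, $\frac12\sqrt{se^{-\lambda}}\le\omega(s)\le2(s+e^{-\lambda})$. If $\lambda\le\ell/5$, then also*
$$\frac{e^{-2\sqrt{\lambda(\ell+\lambda)}}}{CL^2}\le\omega(s)\le CL\,e^{-2\sqrt{\lambda(\ell-4\lambda)}}.$$

**Proofs** See Appendix A. ■

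**Theorem 3** *Under the standing assumptions, for both sampling schemes,*
$$n^*=\widetilde\Theta\left(\frac d\epsilon\cdot\frac{\omega(s)}s\right),\qquad s=\max\{\epsilon,\gamma\pi\}.$$

**Proof** By Equation 1 and Lemmas 2 and 3, the three moduli agree within a factor $CL$. Apply Theorems 1 and 2. ■

Substituting Lemmas 2 and 4, together with $\omega(s)\ge s$, gives the explicit rates.

**Corollary 1** *Under thinning, $n^*=\widetilde\Theta\big(d/(\epsilon s^{\kappa(p)})\big)$. In particular, for fixed $p\in[1/2,1)$,*
$$n^*=\widetilde\Theta\left(\min\left\{\frac d{\epsilon^{3/2}},\ \frac d{\epsilon\sqrt{\gamma\pi}}\right\}\right).$$

**Corollary 2** *Under IID sampling,*
$$\widetilde\Omega\left(\frac d\epsilon\big(1+e^{(\ell-\lambda)/2}\big)\right)\le n^*\le\widetilde O\left(\frac d\epsilon\big(1+e^{\ell-\lambda}\big)\right).$$
*Thus $n^*=\widetilde O(d/\epsilon)$ if and only if $m\pi\ge\log(1/s)-O(\log\Lambda)$. For $\lambda\le\ell/5$,*
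$$n^*=\widetilde\Theta\left(\frac d{\epsilon s}\exp\left(-2\sqrt{\lambda\ell}+O\big(\sqrt{\lambda^3/\ell}\,\big)\right)\right).$$

### 3.4 Discussion

Many MI algorithms select one concept $g\in\mathcal F$ and call a bag positive when $B(g)>0$. We call such learners *proper*. Since $\kappa(p)<1$, the next result shows that they lose a polynomial factor for every fixed $p$.

**Theorem 4** *Under thinning with $\gamma=0$, there is a class of VC dimension $d$ on which every proper learner needs $cd/\epsilon^2$ bags.*

**Proof** Use the construction in Theorem 2 with $K=2$, $\beta=0$, $\alpha=1/(2d)$, $\nu'=\delta_1/2$ and $\nu=\nu'+16\epsilon\,\delta_0$. The mixtures differ only at zero, where $\nu'P$ equals $(1-p)/2$. So $H^2(\nu P,\nu'P)\le C\epsilon^2$.

With $n\le cd/\epsilon^2$ examples, processes that differ in one coordinate of $J$ are within total variation distance $1/2$. A proper learner therefore selects the wrong candidate for each $i$ with probability at least $1/4$. Each such mistake costs $16\epsilon\alpha=8\epsilon/d$, so the expected risk is at least $2\epsilon$. ■

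Under IID sampling, the learner does not need exact access to a test bag. It can draw $\lceil mL\Lambda\rceil=\widetilde O(1/\pi)$ instances and predict positive if any of them lies in $W$. A bag with $\theta_B(W)>1/L$ is then missed with probability at most $e^{-\Lambda}\le\epsilon\pi$. The false positive probability is at most $CL\Lambda\,\mathrm P[Y=0,N(W)\ge1]\le C\epsilon\Lambda/L$. Theorem 3 thus also holds for the empirical bag-labeling functions used by Doran and Ray (2016).

### 3.5 Relation to Prior Learnability Results

Theorem 3 of Doran and Ray (2016) gives $\widetilde O(d/(\epsilon^2\gamma\pi))$ bags. An intermediate bound in its proof gives $\widetilde O(d/(\epsilon\gamma\pi))$ when the test sample size is chosen optimally. Those bounds use one instance per training bag and rest on learning with one-sided noise (Simon, 2012). Theorem 3 above shows what is possible with the whole sample: $\gamma\pi$ is replaced by $\max\{\epsilon,\gamma\pi\}$, and the bound shrinks by a further factor $\omega(s)$.

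Sabato and Tishby (2012) show that the bag class has VC dimension $O(d\log R)$, which gives the first row of Table 1. In their setting the label is a function of the observed bag. Blum and Kalai (1998) assume that all bags draw their instances from one distribution. Szabó et al. (2016) study the trade-off between the number and the size of sampled bags for kernel regression, under regularity assumptions on the target.

Our covering step follows the idea of the Rejectron algorithm of Goldwasser et al. (2020), which greedily combines concepts that are consistent with the labeled data. For their problem of selective classification under distribution shift, they prove upper and lower bounds of order $d/\epsilon^2$, up to logarithms. Here the correction step uses co-occurrence within bags, which brings the exponent below two under thinning.

Hellinger moduli of continuity are a classical tool for estimating linear functionals (Donoho and Liu, 1991). The one-dimensional thinning problem is lossy population recovery. Its transition at $p=1/2$, and the complex-analytic method behind Lemma 2, are due to Polyanskiy et al. (2017), building on Moitra and Saks (2013). The Poisson problem is closely related to support size estimation, where Wu and Yang (2019) obtain rates of the form $e^{-\Theta(\sqrt{\lambda\ell})}$ by Chebyshev approximation and moment matching. Our contribution is the connection between these scalar problems and bag learning over arbitrary VC classes, through the learner of Theorem 1 and the matching construction of Theorem 2.

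## 4. Conclusion

We have determined, up to logarithmic factors, the worst-case number of bags needed to learn a bag concept from sampled training bags. Relative to complete observation, sampling costs a factor $\omega(s)/s$ with $s=\max\{\epsilon,\gamma\pi\}$. A positive $\gamma$ is not needed, and it helps only when $\gamma\pi$ exceeds the target error.

The results concern sample size, and we make no claim about running time. Under IID sampling, Theorem 3 covers $\ell^{1/3}\ll\lambda<\ell$, but we have not evaluated $\omega$ to within logarithmic factors there. The cases of constant $\pi$ and of $m\pi<1$ are outside our standing assumptions.

## Appendix A. Detailed Proofs

**Proof of Lemma 1** We use the two-sided relative deviation bound of Cortes et al. (2019). Consider a class of events, and let $\mathbb S$ be the number of patterns that it induces on $2n$ random examples. Each of
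$$\sup\frac{\mathrm P-\widehat{\mathrm P}}{\sqrt{\mathrm P}}>t\qquad\text{and}\qquad\sup\frac{\widehat{\mathrm P}-\mathrm P}{\sqrt{\widehat{\mathrm P}}}>t$$
has probability at most $4\,\mathrm E[\mathbb S]\,e^{-nt^2/4}$, where terms with zero denominator are omitted. If neither occurs, then $\big|\sqrt{\widehat{\mathrm P}}-\sqrt{\mathrm P}\big|\le t$ for all events in the class.

Fix $k$, and let $T$ be the total number of instances in $2n$ examples. By Sauer's lemma,
$$\mathbb S\le2(T+3)(T+1)^{kd}\le(T+3)^u,\qquad u=3kd .$$
The variable $T$ is either Poisson with mean at most $\mu=2nL/\pi$, or bounded by $\mu$. In both cases $\mathrm E e^{tT}\le e^{2\mu t}$ for $0\le t\le1$. Using $x^u\le b^ue^{ux/b}$ with $b=u+2\mu+3$, we get $\mathrm E[\mathbb S]\le(eb)^u=e^{O(kd\Lambda)}$.

Since $n\eta^2\ge dL$, the total failure probability is at most $\sum_{k\ge1}8e^{O(kd\Lambda)-kdL/4}\le\epsilon/8$. The last assertion follows from $\sum_jr^j=L$. ■

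The lower bounds in Lemmas 2 and 4 use the following observation. Let $\Delta=\Delta_+-\Delta_-$ be a finite signed measure on $\{0\}\cup\Theta_+$ with $\Delta(\{0\})>0$, and let $\sigma$ be a finite measure on $\Theta_+$. Put $\nu=\sigma+\Delta_+$ and $\nu'=\sigma+\Delta_-$. Then $\nu'$ is supported on $\Theta_+$, and
$$\nu(\{0\})=\Delta(\{0\}),\qquad H^2(\nu P,\nu'P)\le\sum_j\frac{(\Delta P)(j)^2}{(\sigma P)(j)}, \tag{9}$$
with the convention $0/0=0$.

**Proof of Lemma 2** *Upper bound.* Let $(\nu,\nu')$ be feasible for $\omega^+(s)$. With $p'=rp/(1-p+rp)\in[p-1/L,\,p]$, we have
$$r^j\,\mathrm{Bin}(\theta,p)(j)=(1-p+rp)^\theta\,\mathrm{Bin}(\theta,p')(j).$$
Multiply $\nu$ and $\nu'$ by $(1-p+rp)^\theta$ to obtain $\mu$ and $\mu'$. Their $\mathrm{Bin}(\cdot,p')$ mixtures have squared Hellinger distance at most $s$, and their masses are at most $1$ and $(1+\sqrt s)^2\le4$. By Cauchy–Schwarz, the mixtures have $\ell_1$ distance at most $3\sqrt s$.

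The function $\varphi(\zeta)=\sum_\theta(\mu-\mu')(\theta)\zeta^\theta$ has $\varphi(0)=\nu(\{0\})$. It is bounded by $5$ on the closed unit disk, and by $3\sqrt s$ on the disk $D=\{1-p'+p'z:|z|\le1\}$.

If $p'\ge1/2$, then $0\in D$ and $\varphi(0)\le3\sqrt s$. Otherwise, the map $y=(1+\zeta)/(1-\zeta)$ takes the region between the two circles to the strip $0<\operatorname{Re}y<1/p'-1$, and it takes $0$ to $1$. The three-lines theorem gives $\varphi(0)\le5s^{p'/(2-2p')}$. Finally, $1-\kappa(p)=\min\{1/2,\ p/(2-2p)\}$, and replacing $p'$ by $p$ in this exponent costs a factor $e^{O(\ell/L)}\le C$.

*Lower bound.* For $p\ge1/2$, apply Equation 9 with $\sigma=\delta_1/2$ and $\Delta=\frac12\sqrt{s(1-p)}\,\delta_0$.

For $p<1/2$, put $A=\ell p/(2-2p)$ and define $\Delta$ by
$$\varphi(\zeta)=\sum_\theta\Delta(\theta)\zeta^\theta=\exp\left(-A\,\frac{1+r\zeta}{1-r\zeta}\right).$$
Then $\Delta(0)=s^{1-\kappa(p)}$. Since $|\varphi|\le1$ for $|\zeta|<1/r$, we have $|\Delta(\theta)|\le r^\theta$.

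Let $p_1=1-r(1-p)\in[p,\,p+1/L]$ and $\rho=p_1/(rp)\ge1+1/L$. The generating function of $\Delta P$ is $\varphi(1-p+pz)$. For $|z|<\rho$, the point $y=r(1-p+pz)$ lies in the disk with center $1-p_1$ and radius $p_1$. On that disk, $\operatorname{Re}\frac{1+y}{1-y}\ge1/p_1-1$. Cauchy's estimate gives
$$|(\Delta P)(j)|\le e^{-A(1/p_1-1)}\rho^{-j}\le C\sqrt s\,\rho^{-j}.$$
Take $\sigma(\theta)=r^{\theta-1}$ for $\theta\ge1$. Then
$$(\sigma P)(j)\ge(1-p)\sum_{\theta\ge0}r^\theta\,\mathrm{Bin}(\theta,p)(j)=\frac{1-p}{p_1}\,\rho^{-j}\ge\frac{\rho^{-j}}2 .$$
The pair in Equation 9 therefore has $H^2\le CLs$ and masses at most $2L$. Restricting it to $[0,L^2]$ removes mass at most $2Le^{-L}\le s$ from each measure, so we still have $H^2\le CLs$. Dividing both measures by $CL$ makes the pair feasible for $\omega^-(s)$. ■

**Proof of Lemma 3** Let $(\nu,\nu')$ be feasible for $\omega^+(s)$. Note that
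$$r^j\,\mathrm{Poi}(\theta)(j)=e^{-\theta/L}\,\mathrm{Poi}(r\theta)(j).$$
Put $h=\lambda(1+4\pi)-r^2\lambda\le3/\Lambda^2$. Multiply both measures by $e^{-\theta/L}$, and push them forward by $\theta\mapsto r\theta+h$, to obtain $\mu$ and $\mu'$.

The shift by $h$ adds independent Poisson noise to the counts, so $H^2(\mu P,\mu'P)\le s$. The masses are at most $1$ and $4$, and $\mu'$ is supported on $[\lambda(1+4\pi),\infty)$. With $I=[0,4/\Lambda^2]$, we also have $\mu(I)\ge\nu(\Theta_0)/2$. It remains to move part of this mass to zero.

Let $k=\lceil\Lambda\rceil$, and let $y_0,\dots,y_k\in[0,1]$ be the extremal points of the Chebyshev polynomial $T_k(2y-1)$. For $t\in I$, Lagrange interpolation gives a signed measure $\chi_t=\sum_ia_i(t)\delta_{t+y_i}$ that agrees with $\delta_0$ on polynomials of degree at most $k$. The coefficients alternate in sign, so
$$\sum_i|a_i(t)|=T_k(1+2t)\le e^{2k\sqrt t}\le A:=e^8 .$$
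We have $\mathrm{Poi}(\theta)=\sum_{i\ge0}\frac{\theta^i}{i!}(\delta_1-\delta_0)^{*i}$, and all nodes lie in $[0,2]$. Hence
$$\|\chi_tP-P_0\|_1\le A\sum_{i>k}\frac{4^i}{i!}\le Ce^{-k}\le Cs .$$

Let $u$ be the uniform distribution on the $y_i$, and define
$$\widetilde\mu=\mu*u+\frac1{A(k+1)}\int_I(\delta_0-\chi_t)\,\mathrm d\mu(t),\qquad\widetilde\mu'=\mu'*u .$$
Because $a_i(t)\le A$, the measure $\widetilde\mu$ is nonnegative and $\widetilde\mu(\{0\})\ge\mu(I)/(A(k+1))$. The masses and the support constraint are preserved. Data processing and the triangle inequality give $H^2(\widetilde\mu P,\widetilde\mu'P)\le Cs$. Dividing both measures by a constant makes the pair feasible for $\omega^-(s)$. ■

**Proof of Lemma 4** The first lower bound follows from Equation 9 with $\sigma=\delta_\lambda/2$ and $\Delta=\frac12\sqrt{se^{-\lambda}}\,\delta_0$. For the first upper bound, any feasible pair satisfies
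$$\nu(\{0\})\le(\nu P)(0)\le2s+2(\nu'P)(0)\le2s+2e^{-\lambda}.$$
From now on, let $\lambda\le\ell/5$.

*Upper bound.* Put $h=2\sqrt{\ell-4\lambda}\in[2,2\sqrt\Lambda]$, and consider the entire function
$$q(t)=\frac{\sin(h\sqrt{t-\lambda})}{\sqrt{t-\lambda}}=\sum_{j\ge0}b_j\,e^{-t}\frac{t^j}{j!}.$$
With $y=\sqrt{t-\lambda}$, we have $|q(t)|\le e^{h|\operatorname{Im}y|}\min\{h,1/|y|\}$ and
$$h|\operatorname{Im}y|\le\frac{h^2}8+2(\operatorname{Im}y)^2\le\frac{h^2}8+2\lambda+|t|-\operatorname{Re}t=\frac\ell2+|t|-\operatorname{Re}t .$$
For $j\ge1$, apply Cauchy's estimate to $e^tq(t)$ on the circle $|t|=j$, and use $j!\le e\sqrt j\,(j/e)^j$. This gives
$$|b_j|\le e\sqrt j\,\min\{h,\ |j-\lambda|^{-1/2}\}\,s^{-1/2}\le C\Lambda s^{-1/2}.$$
The last bound also holds for $b_0=q(0)$.

A feasible pair has $\|\nu P-\nu'P\|_1\le2\sqrt s$, so $\left|\int q\,\mathrm d(\nu-\nu')\right|\le C\Lambda$. Since $q\ge0$ on $[0,\lambda]$ and $|q|\le h$ on $[\lambda,\infty)$, we obtain $\nu(\{0\})\,q(0)\le2h+C\Lambda$. The bound follows from $q(0)=\sinh(h\sqrt\lambda)/\sqrt\lambda$.

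*Lower bound.* Put $A=\ell+\lambda$, $\xi_0=\sqrt{A/\lambda}\in[\sqrt6,L]$ and $M=e^{2\sqrt{\lambda A}}$. Split the Laurent series of $E(\xi)=e^{\lambda\xi+A/\xi}$ into its nonnegative powers $E_+$ and its negative powers $E_-$. All coefficients are positive, and $E(\xi_0)=M$. Hence $|E_+(\xi)|\le M$ for $|\xi|\le\xi_0$, and $|E_-(\xi)|\le M\xi_0/|\xi|$ for $|\xi|\ge\xi_0$.

On the right half-plane, the function
$$\psi(\xi)=e^{-A/\xi}E_-(\xi)=e^{\lambda\xi}-e^{-A/\xi}E_+(\xi)$$
therefore satisfies $|\psi(\xi)|\le2M\min\{1,\xi_0/|\xi|\}$. By the Paley–Wiener theorem, $\psi$ is the Laplace transform of a function $u\in L^2(0,\infty)$ with $\|u\|_2\le CM\sqrt{\xi_0}$. This function is real, because $\psi$ is real on the positive axis. Define
$$\Delta=\frac1M\left(\delta_0-e^{-t/L}\,u(t-\lambda)\,\mathbb 1[t\ge\lambda]\,\mathrm dt\right).$$
By Cauchy–Schwarz, $\Delta$ has total variation at most $CL$.

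Let $\rho=1+1/L$, $|z|<\rho$ and $\xi=\rho-z$. Then
$$\sum_j(\Delta P)(j)\,z^j=\frac{1-e^{-\lambda\xi}\psi(\xi)}M=\frac{E_+(\xi)}{M\,E(\xi)}.$$
Here $|\xi|<2\rho\le\xi_0$ and $\operatorname{Re}(1/\xi)\ge1/(2\rho)$. The right side is thus at most $e^{-A/(2\rho)}\le Ce^{-A/2}$ in absolute value, and Cauchy's estimate gives $|(\Delta P)(j)|\le Ce^{-A/2}\rho^{-j}$.

Let $\sigma$ be the law of $\lambda$ plus an exponential variable with mean $L$. Then $(\sigma P)(j)\ge e^{-\lambda}\rho^{-j}/(L+1)$. Equation 9 gives $H^2\le CL^2e^{\lambda-A}=CL^2s$. Dividing the pair by $CL^2$ shows that $\omega(s)\ge1/(CL^2M)$. ■
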